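# Characterizing the Learnability and Sample Complexity of Forgiving 0-1 Losses on Infinite Label Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize agnostic PAC learnability for every $\{0,1\}$-valued loss on a countable label space, and for every compact such loss on an arbitrary label space. This removes both the finiteness assumption and the ban on dominated outputs from the theorem of Trauger, Trauger and Tewari (2025). For a family of losses that includes the usual 0-1 loss, we also determine the sample complexity of every class up to constant factors. In particular, agnostic multiclass learning has sample complexity $\Theta\big(DS/\epsilon+(Ndim+\log(1/\delta))/\epsilon^2\big)$ with universal constants. This rate was previously known only up to polylogarithmic factors.

## 1 Introduction

Many classification tasks accept more than one answer. A prediction may only need to be isomorphic to the label, close to it, or a list that contains it. Each such task is described by a loss $\ell:\mathcal Z\times\mathcal Y\to\{0,1\}$ under which one output can forgive several labels.

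Trauger et al. (2025) proved that their Generalized Natarajan dimension, $GNdim$, characterizes learnability for these losses under two assumptions. There must be only finitely many inequivalent outputs, say $k$, and no output may forgive a strict subset of what another forgives. Their upper bound on the sample complexity is $O((GNdim\log k+\log(1/\delta))/\epsilon^2)$. They asked what happens with dominated outputs, what happens in infinite spaces, and what the tight rates are.

We make three contributions.

1. We characterize learnability without either assumption, using a Generalized DS dimension (Theorem 1). On a countable label space, nothing is assumed about the loss.
2. We prove upper bounds with no extraneous logarithms in the dimensions or in $1/\epsilon$ for every loss of finite Helly number (Lemma 2). When the Helly number is two and each output forgives boundedly many labels, we prove matching lower bounds for every class (Theorem 2).
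3. We deduce the optimal sample complexity of ordinary agnostic multiclass learning (Corollary 1), along with results for set learning and list learning.

Sections 2 and 3 fix the notation and the setting. Section 4 states the results and compares the dimensions with earlier ones. Applications are in Section 5 and open questions in Section 6. The appendices contain the full proofs.

### 1.1 Related Works

For the 0-1 loss, learnability is characterized by the DS dimension (Daniely and Shalev-Shwartz, 2014; Brukhim et al., 2022). Cohen et al. (2026) showed that the agnostic rate also involves the dimension of Natarajan (1989). Pabbaraju (2026), building on Hanneke et al. (2026b), found the optimal realizable rate. Together these works give the agnostic rate $\widetilde\Theta(DS/\epsilon+(Ndim+\log(1/\delta))/\epsilon^2)$. Li et al. (2026) refine it for small optimal error, again up to logarithms. To our knowledge, Corollary 1 is the first bound that is tight up to constants.

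The closest work on forgiving losses is Hanneke et al. (2026a), where each label is a set of at most $s$ correct answers. They characterize learnability by a packed dimension $p$. Their agnostic bound is $O_s(B\epsilon^{-2}\log^2(B/\epsilon))$, where $B=p+1+\log(2/\delta)$. Their full-set model is a case of ours with Helly number at most $s+1$. Our two scale-free dimensions extend their generalized Natarajan and joint DS dimensions to arbitrary losses; see also the $J$-cubes of Bressan et al. (2025). Our scale-sensitive dimension is related to their packed dimension and is a minimax dual of one-inclusion quantities like that of Attias et al. (2023). Raman et al. (2024) used Helly numbers for set-valued feedback in online learning.

Logarithmic factors were recently removed in two neighboring problems. Alon et al. (2026) cover partial binary classes and use chaining to obtain sharp uniform convergence. Zou (2026) proves the optimal agnostic rate for partial binary classes. That result is the case of Theorem 2 with two labels, where the two dimensions coincide.

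Our learner follows the plan of Cohen et al. (2026): build a finite cover, shrink it to a menu of labels by multiplicative weights, and learn inside the menu. We build the menu with a large multiplicative update, so that the logarithms enter its size and not its sample cost. We then use a separate menu at each accuracy and chain across accuracies, which absorbs the size. Other borrowed tools are credited where they appear.

## 2 Background and Notation

A learning problem consists of nonempty spaces $\mathcal X,\mathcal Z,\mathcal Y$ of inputs, outputs and labels, a nonempty class $\mathcal H\subseteq\mathcal Z^{\mathcal X}$, and a loss $\ell:\mathcal Z\times\mathcal Y\to\{0,1\}$. For $z\in\mathcal Z$, $f:\mathcal X\to\mathcal Z$ and a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$, write
$$\sigma(z)=\{y:\ell(z,y)=0\},\qquad G_f=\{(x,y):y\in\sigma(f(x))\},\qquad \mathrm{err}_{\mathcal D}(f)=1-\mathcal D(G_f).$$
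We identify labels that are forgiven by the same outputs. This does not change the problem (Trauger et al., 2025, Corollary 1).

**Definition 1 (Agnostic PAC learnability).** The sample complexity $m(\epsilon,\delta)$ is the least $m$ for which some learner, possibly randomized, has the following guarantee. For every $\mathcal D$, given $m$ independent examples from $\mathcal D$, it returns $\hat f:\mathcal X\to\mathcal Z$ such that, with probability at least $1-\delta$,
$$\mathrm{err}_{\mathcal D}(\hat f)\le\inf_{h\in\mathcal H}\mathrm{err}_{\mathcal D}(h)+\epsilon.$$
The problem is *learnable* if $m(\epsilon,\delta)<\infty$ for all $\epsilon,\delta>0$.

We allow $\hat f\notin\mathcal H$, which is necessary on infinite label spaces even for the 0-1 loss (Daniely and Shalev-Shwartz, 2014). Trauger et al. require $\hat f\in\mathcal H$. Under their assumptions the two notions of learnability agree (Proposition 1).

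To avoid measurability questions, distributions are countably supported. When the Helly number defined below is finite, our learners are deterministic, and the proofs apply to all distributions under the customary measurability conventions.

For $W\subseteq\mathcal Y^n$, an *$i$-line* of $W$ is a maximal nonempty set of vectors in $W$ that agree outside coordinate $i$. Its *labels* are the $i$-th coordinates of its members.

**Definition 2 (DS and Natarajan dimensions).** Let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$. Then $DS(\mathcal H)$ is the supremum of the $n$ such that the restriction of $\mathcal H$ to some $n$ inputs contains a nonempty finite set whose lines all have at least two labels. For $Ndim(\mathcal H)$, this set must be a product of $n$ pairs.

The letters $c,C$ denote positive universal constants, and $c_\eta,C_\eta$ denote constants depending only on $\eta$.

## 3 Setup

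A *conflict* is a finite set of labels that is contained in no $\sigma(z)$. A set of labels is *conflict-free* if it contains no conflict. Throughout, we assume that **at least one** of the following holds:

- $\mathcal Y$ is countable.
- The loss is *compact*, meaning that every conflict-free set is contained in some $\sigma(z)$.

Some assumption of this kind is needed. Take one input, let $\mathcal Y=[0,1]$, and let the outputs and hypotheses be all finite subsets of $\mathcal Y$, with $\sigma(z)=z$. There are no conflicts, yet learnability of this problem is independent of ZFC (Ben-David et al., 2019).

Two parameters of the loss enter the rates. Either may be infinite.

- The *Helly number* $\eta$ is the least integer $\eta\ge2$ such that every conflict contains a conflict of size at most $\eta$.
- The *forgiveness* $r$ is the least integer $r\ge1$ such that $|\sigma(z)|\le r$ for all $z$.

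If $r<\infty$, any $r+1$ labels form a conflict, so the loss is compact and $\eta\le r+1$. Every loss studied by Trauger et al. has $r<\infty$. The 0-1 loss has $r=1$ and $\eta=2$.

## 4 The Generalized DS Dimension

The dimension $GNdim$ compares the outputs of hypotheses. We look instead at the labelings that hypotheses forgive. For $\mathbf x\in\mathcal X^n$, with repetitions allowed, put
$$\mathcal H[\mathbf x]=\bigcup_{h\in\mathcal H}\ \prod_{i=1}^n\sigma(h(x_i)).$$

**Definition 3.** Each dimension below is the supremum of the $n\ge1$ for which some $\mathbf x\in\mathcal X^n$ has the stated property. It is $0$ if there is no such $n$.

1. *Conflict Natarajan dimension* $CN$: the set $\mathcal H[\mathbf x]$ contains a product of $n$ conflicts.
2. *Generalized DS dimension* $GDS$: the set $\mathcal H[\mathbf x]$ contains a nonempty finite set in which the labels of every line form a conflict.
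3. *Generalized DS dimension at scale* $\gamma\in(0,1]$, written $GDS_\gamma$: some distribution $\pi$ on a finite set $W\subseteq\mathcal H[\mathbf x]$ satisfies
$$\frac1n\sum_{i=1}^n\ \sum_{i\text{-lines }e\text{ of }W}\ \min_{z\in\mathcal Z}\pi\{v\in e:v_i\notin\sigma(z)\}\ \ge\ \gamma.\tag{1}$$

The $i$-th summand in (1) is the least expected loss of predicting $v_i$ from the other coordinates of $v\sim\pi$.

Clearly $CN\le GDS$, and $GDS_\gamma$ is nonincreasing in $\gamma$. If $r<\infty$ and the labels of a line $e$ form a conflict, every output misses at least a fraction $\max(1/|e|,1-r/|e|)\ge1/(r+1)$ of them. Taking $\pi$ uniform gives
$$GDS\le GDS_{1/(r+1)}.\tag{2}$$

### 4.1 Characterizing Learnability and Sample Complexity

**Theorem 1.** *A learning problem is learnable if and only if $GDS_\gamma<\infty$ for every $\gamma\in(0,1]$. If $\eta<\infty$, it is learnable if and only if $GDS_{1/(4\eta^2)}<\infty$. If $r<\infty$, it is learnable if and only if $GDS<\infty$.*

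**Theorem 2.** *Suppose $r<\infty$, $\eta=2$ and $CN\ge1$. Then for all $\epsilon,\delta\le c/r$,*
$$c\left(\frac{GDS}{r\epsilon}+\frac{CN+\ln(1/\delta)}{\epsilon^2}\right)\le m(\epsilon,\delta)\le C\left(\frac{GDS}{\epsilon}+\frac{CN\ln(2r)+\ln(1/\delta)}{\epsilon^2}\right).$$

Both theorems follow from a necessity lemma and a sufficiency lemma.

**Lemma 1.**

*(a) If $\epsilon,\delta\le\gamma/4$, then $m(\epsilon,\delta)\ge\gamma(GDS_\gamma-1)/(8\epsilon)$. This holds even if only distributions on which some hypothesis has zero error are allowed.*

*(b) If $\eta=2$, $CN\ge1$ and $\epsilon,\delta\le c$, then $m(\epsilon,\delta)\ge c(CN+\ln(1/\delta))/\epsilon^2$.*

*Proof sketch.* For (a), draw the labels from $\pi$ and make all coordinates but one rare. For (b), a product of two-element conflicts contains a copy of binary classification. Appendix B gives the details. ∎

For the upper bounds, define $\Delta(\epsilon)=1+\sup_{\epsilon\le\gamma\le1}\gamma\,GDS_\gamma$.

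**Lemma 2.** *Let $\epsilon,\delta\in(0,1/2]$.*

*(a) In all cases,*
$$m(\epsilon,\delta)\le C\,\Delta(\epsilon/64)\,\frac{\ln^3(1/\epsilon)+\ln(1/\delta)}{\epsilon^2}.$$

*(b) If $\eta<\infty$, then*
$$m(\epsilon,\delta)\le C_\eta\,\frac{GDS_{1/(4\eta^2)}+\ln(1/\delta)}{\epsilon^2}.$$

*(c) If $r<\infty$, then*
$$m(\epsilon,\delta)\le C\,\frac{GDS}{\epsilon}+C_\eta\,\frac{CN\ln(2r)+\ln(1/\delta)}{\epsilon^2}.$$

*Proof sketch.* We describe (c) for fixed $r$ and $\delta$. Let $h$ be nearly optimal. At each accuracy $2^{-j}$, we use $O(2^j(GDS+j))$ examples to find a menu with $e^{O(j^2)}$ labels per input that contains all but mass $2^{-j}$ of $G_h$.

Inside this menu, the complexity of learning is $O(j^2\,CN)$. Boosting then gives $e^{O(j^4CN)}$ predictors, one of which is correct on all but mass $O(2^{-j})$ of $G_h$.

These approximations are one-sided, so they need not be close to each other. However, one that is far from $G_h$ must have smaller error than $h$. A penalized chaining rule uses this gain to pay for the extra variance. Its cost is governed by the convergent series $\sum_j j^22^{-j/2}$. Appendices A and C give the full proof. ∎

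*Proof of Theorems 1 and 2.* By Lemma 1(a), a learnable problem has every $GDS_\gamma$ finite. By (2), it also has $GDS$ finite when $r<\infty$. The three converses are the three parts of Lemma 2, since $\Delta(\epsilon)\le1+GDS_\epsilon$ and $CN\le GDS$.

The upper bound in Theorem 2 is Lemma 2(c). For the lower bound, Lemma 1(a) and (2) give $m\ge(GDS-1)/(8(r+1)\epsilon)$. Average this with Lemma 1(b), whose right-hand side is at least $c/\epsilon$ and so absorbs the $-1$. ∎

For $\delta\le\epsilon\le1/4$, Lemma 1(a) also shows that realizable learning needs at least $(\Delta(4\epsilon)-2)/(8\epsilon)$ examples. Hence, for every loss considered here, a realizable rate $\widetilde O(d/\epsilon)$ implies an agnostic rate $\widetilde O(d/\epsilon^2)$. The reduction of Hanneke et al. (2025) gives order $1/\epsilon^3$ in this situation.

### 4.2 Relation to Other Dimensions

We first check that Theorem 1 extends the characterization of Trauger et al. Their dimension is $GNdim=Ndim(\sigma\circ\mathcal H)$.

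**Proposition 1.** *Under the two assumptions of Trauger et al., $GNdim\le CN\le GDS$, and these dimensions are finite together.*

*Proof.* Let $h_1,h_2$ witness that $\sigma\circ\mathcal H$ Natarajan-shatters $\mathbf x$. Put $K_i=\sigma(h_1(x_i))\cup\sigma(h_2(x_i))$. An output forgiving all of $K_i$ would strictly dominate $h_1(x_i)$ or $h_2(x_i)$, so $K_i$ is a conflict. Shattering gives $\prod_iK_i\subseteq\mathcal H[\mathbf x]$, which proves the first inequality.

If $GNdim<\infty$, empirical risk minimization learns the problem (Trauger et al., 2025, Lemma 2). Then $GDS<\infty$ by Theorem 1. ∎

One might expect $DS(\sigma\circ\mathcal H)$ to take over from $GNdim$ in infinite spaces. It does not.

**Proposition 2.** *There is an unlearnable problem with $r=\eta=2$, no dominated outputs, and $GNdim=DS(\sigma\circ\mathcal H)=1$. For arbitrarily large $k$, there is also a problem with these parameters and $k$ outputs whose sample complexity is $\Omega(\log k/\epsilon^2)$.*

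*Proof.* Let $\mathcal Y=\{0,1\}\sqcup\{0,1\}^{\mathcal X}$ and $\mathcal Z=\{0,1\}\times\{0,1\}^{\mathcal X}$, with $\sigma(b,g)=\{b,g\}$. Every conflict contains two bits or two functions, so $\eta=2$.

Take the hypotheses $h_g(x)=(g(x),g)$ for $g\in\{0,1\}^{\mathcal X}$. Distinct hypotheses differ at every input, so both dimensions of $\sigma\circ\mathcal H$ equal $1$. The conflict $\{0,1\}$ gives $CN\ge|\mathcal X|$. Apply Lemma 1(b) with $\mathcal X$ infinite, and with $|\mathcal X|=\log_2k-1$. ∎

In particular, the factor $\log k$ in the upper bound of Trauger et al. cannot be removed.

When $\eta>2$, our upper and lower bounds can differ by a factor of order $1/\epsilon$. No formula in $GDS$ and $CN$ can close this gap.

**Proposition 3.** *There is a loss with $r=2$ and $\eta=3$ that admits, for every $q\ge1$, two classes with $GDS=CN=2q$ whose sample complexities are $O(q/\epsilon)$ and $\Omega(q/\epsilon^2)$, respectively, at a fixed small $\delta$.*

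The proof is in Appendix D.

## 5 Applications of the Characterization

### 5.1 Multiclass Learning

For the 0-1 loss, $GDS=DS$ and $CN=Ndim$. Theorem 2 with $r=1$ gives the following.

**Corollary 1.** *For every label space, every $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ with at least two members, and all $\epsilon,\delta\le c$, the agnostic sample complexity under the 0-1 loss is*
$$\Theta\left(\frac{DS(\mathcal H)}{\epsilon}+\frac{Ndim(\mathcal H)+\ln(1/\delta)}{\epsilon^2}\right),$$
*with universal constants.*

The lower bound was known (Cohen et al., 2026; Pabbaraju, 2026), and the upper bound is the new part.

Classification up to an equivalence relation also has $r=1$. The same formula, applied to the quotient class, therefore covers graphs of unbounded size up to isomorphism, and rankings judged by their first $p$ entries.

### 5.2 Set Learning

Let labels be subsets of $\mathcal Z$, with $\ell(z,y)=\mathbf 1[z\notin y]$. A conflict is then a finite family of labels with empty intersection.

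**Corollary 2.** *Suppose that there are countably many labels, or that all labels are finite, or that all are compact subsets of a Hausdorff space. Then set learning is characterized by the finiteness of every $GDS_\gamma$. If the labels have size at most $s$, or are compact convex subsets of $\mathbb R^s$, the bound of Lemma 2(b) holds with $\eta\le s+1$.*

*Proof.* Finite or compact labels give a compact loss by the finite intersection property. For sets of size at most $s$, pick one member of a conflict and, for each of its elements, a member omitting that element. This is a conflict of size at most $s+1$. For convex sets, use Helly's theorem. ∎

This includes thresholded norms, $\ell(z,y)=\mathbf 1[\|z-y\|>t]$ on $\mathbb R^s$. On the integers, the loss $\mathbf 1[|z-y|>t]$ with $t\in\mathbb N$ has $\eta=2$ and $r=2t+1$, so Theorem 2 determines its rate for every class.

To recover the full-set model of Hanneke et al. (2026a), add for each nonempty set $y$ a dominated output forgiving only $y$. Also add an output forgiving nothing, for undefined values. Their Theorem D then shows that $r<\infty$ cannot be weakened to $\eta<\infty$ in the last sentence of Theorem 1. Their Theorem G(a) rules out a scale-free dimension with finite witnesses when the sets are finite but of unbounded size. Corollary 2 shows that a scale-sensitive one exists.

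### 5.3 Modified List Learning

Let $\mathcal Z$ be any family of lists of at most $r$ labels, with $\sigma(z)=z$. Lists may be nested, and $\mathcal Y$ may be infinite.

**Corollary 3.** *Such a problem is learnable if and only if $GDS<\infty$, and it satisfies the bound of Lemma 2(c).*

The case where all lists of size at most $r$ are allowed was characterized by Charikar and Pabbaraju (2023) and Hanneke et al. (2024). In that case, for singleton-valued hypotheses, $GDS$ and $CN$ are the $r$-DS and $r$-Natarajan dimensions. For each fixed $r$, Corollary 3 removes the polylogarithmic factors from the agnostic bound of Pabbaraju (2026), although our dependence on $r$ is worse.

## 6 Conclusion and Future Work

We have characterized learnability for all forgiving losses on countable label spaces and for all compact ones. For bounded forgiveness and Helly number two, we have found the sample complexity of every class up to factors depending only on $r$.

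Three questions remain. The first is the correct dependence on $r$ in Theorem 2. The second is whether the logarithms in Lemma 2(a) are necessary. The third is to find the exact rate of each class when $\eta>2$, which by Proposition 3 requires a further parameter.

## Appendix A. Building Weak Learners from the Dimensions

For $A\subseteq\mathcal X\times\mathcal Y$, let $A_x=\{y:(x,y)\in A\}$. The *width* of $A$ is $\sup_x|A_x|$. We call $A$ *admissible* if every $A_x$ is conflict-free.

A *rule of length $n$* assigns a possibly random set $P(\mathbf x,i,y_{-i})\subseteq\mathcal Y$ to each $\mathbf x\in\mathcal X^n$, position $i$, and labeling $y_{-i}$ of the other positions. It has *error $\beta$ on $G\subseteq\mathcal X\times\mathcal Y$* if
$$\sum_{i=1}^n\Pr[y_i\notin P(\mathbf x,i,y_{-i})]\le\beta n\qquad\text{whenever all }(x_i,y_i)\in G.$$

**Lemma 3.**

*(a) If $n>GDS_\gamma$, some rule of length $n$ with conflict-free values has error $\gamma$ on every $G_h$, $h\in\mathcal H$.*

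*(b) If $r<\infty$ and $n>d=GDS$, some rule of length $n$ with values of size at most $r$ has error $d/n$ on every $G_h$.*

*(c) Let $\eta<\infty$ and $n\ge N=CN\ge1$. Let $\mu\subseteq\mathcal X\times\mathcal Y$ have width at most $L$, where $L\ge1$. Then some rule of length $n$ with conflict-free values has error $(\eta N/n)\ln(enL^\eta/N)$ on every $G_h\cap\mu$.*

Part (a) uses minimax and compactness; compare Asilis et al. (2024). Part (b) is due to Pabbaraju (2026) and rests on the spanning lemma of Hanneke et al. (2026b). We reproduce its proof for completeness. Part (c) adapts the counting argument of Alon et al. (2021), and Hanneke et al. (2026a) prove a similar bound for sets of correct answers.

*Proof.* Fix $\mathbf x\in\mathcal X^n$.

**(a)** For a nonempty finite $W\subseteq\mathcal H[\mathbf x]$, consider the following game. One player picks $v\in W$, and the other picks an output for each line of $W$. The second player pays the fraction of $i$ for which the output on the $i$-line through $v$ does not forgive $v_i$.

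There are finitely many payoff vectors, and (1) fails for every $\pi$. By the minimax theorem, some random choice of outputs pays at most $\gamma$ in expectation against each $v\in W$.

The conflict-free sets form a closed subset $\Omega$ of $\{0,1\}^{\mathcal Y}$. The Radon probability measures on $\Omega$ form a weak-* compact space. On it, $\Pr[y\notin P]$ is continuous, because the event is clopen. Take one copy of this space for each pair $(i,y_{-i})$. Each $v\in\mathcal H[\mathbf x]$ imposes a closed constraint on the compact product, and any finitely many of these constraints can be met. Hence all can be met.

**(b)** Let $W\subseteq\mathcal H[\mathbf x]$ be finite, and identify the labels occurring in it with distinct real numbers. Call an exponent *small* if it is less than $r$, and *large* otherwise.

Let $T\subseteq[n]$ have size $d+1$. We claim that the monomials in $(v_i)_{i\in T}$ with at least one small exponent span all functions on $W|_T$. If not, some $\phi\ne0$ is orthogonal to all of them. The indicator of an $i$-line $e$ of $W|_T$ is a polynomial in the other coordinates, so
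$$\sum_{v\in e}\phi(v)v_i^a=0\qquad(0\le a<r).$$
By the Vandermonde determinant, the support of $\phi$ meets $e$ in no points or in more than $r$ points. That support witnesses $GDS\ge d+1$, a contradiction.

By the claim, a monomial with more than $d$ large exponents equals, on $W$, a combination of monomials with fewer large exponents. So the functions on $W$ have a basis of $|W|$ monomials, each with at least $n-d$ small exponents.

A basis monomial whose $i$-th exponent is small restricts to a polynomial of degree less than $r$ on every $i$-line. By linear independence, there are at most $\sum_{i\text{-lines }e}\min(|e|,r)$ such monomials. Summing over $i$ gives
$$\sum_{\text{lines }e\text{ of }W}\min(|e|,r)\ge(n-d)|W|.\tag{3}$$

Form a network with capacity $n-d$ from the source to each $v\in W$, capacity $1$ from $v$ to each of its lines, and capacity $r$ from each line to the sink. A cut whose source side meets $W$ in $U$ has capacity at least
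$$(n-d)|W\setminus U|+\sum_e\min(|e\cap U|,r).$$
By (3) applied to $U$, this is at least $(n-d)|W|$. An integral maximum flow therefore selects at most $r$ labels on each line and misses each $v$ at most $d$ times. The sets of size at most $r$ are closed in $\{0,1\}^{\mathcal Y}$, so compactness extends the conclusion to $\mathcal H[\mathbf x]$.

**(c)** Let $W=\mathcal H[\mathbf x]\cap\prod_i\mu_{x_i}$. A *box* of $V\subseteq W$ is a set $I\subseteq[n]$ together with minimal conflicts $(K_i)_{i\in I}$ such that $\prod_{i\in I}K_i\subseteq V|_I$. The empty box counts exactly when $V\neq\emptyset$. Let $\Phi(V)$ be the number of boxes of $V$. Every box has $|I|\le N$, so
$$\Phi(W)\le\sum_{s\le N}\binom nsL^{\eta s}\le(enL^\eta/N)^N.$$

At position $i$, let $V$ consist of the vectors of $W$ that agree with $y_1,\dots,y_{i-1}$, and let $V^y=\{v\in V:v_i=y\}$. The rule returns
$$P=\{y:\Phi(V^y)>(1-1/\eta)\Phi(V)\}.$$

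Suppose $P$ contains a minimal conflict $K$. Each label in $P$ occurs in $W$, so some output forgives it. Thus $|K|\ge2$, and no box of $V^y$ with $y\in K$ uses position $i$. A box common to all the $V^y$, $y\in K$, gives an additional box of $V$ when $K$ is placed at position $i$. Every other box belongs to at most $|K|-1$ of them. Hence
$$\sum_{y\in K}\Phi(V^y)\le(|K|-1)\Phi(V)\le|K|(1-1/\eta)\Phi(V),$$
which contradicts $K\subseteq P$. So $P$ is conflict-free.

Along any labeling in $W$, the count $\Phi$ never increases and stays at least $1$. Each miss multiplies it by at most $1-1/\eta$. There are therefore at most $\eta\ln\Phi(W)$ misses. ∎

Given a rule of length $w+1$ and a multiset $S$ of $w$ examples, define a random set $P_S(x)$ as follows. Shuffle $S$ and the unlabeled input $x$ uniformly, and apply the rule at the position of $x$.

Shuffling an i.i.d. sequence gives an i.i.d. sequence in which the test position is uniform and independent. So if the rule has error $\beta$ on $G$, every distribution $Q$ on $G$ satisfies
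$$\Pr_{S\sim Q^w,\ (x,y)\sim Q}[y\notin P_S(x)]\le\beta.\tag{4}$$

We also need a voting fact, of the kind used by Bousquet et al. (2020).

> **(V)** If $P$ is a random conflict-free set and $\eta<\infty$, then $\{y:\Pr[y\notin P]<1/\eta\}$ is conflict-free.

Indeed, by the union bound, any $\eta$ or fewer of these labels lie in $P$ together with positive probability.

A *$(w,\beta)$-weak learner for $G$* is a map $\mathcal A$ from multisets of $w$ examples to subsets of $\mathcal X\times\mathcal Y$ with the following property. For every finitely supported distribution $Q$ on $G$, some multiset $S$ from its support has $Q(\mathcal A(S))\ge1-\beta$.

**Lemma 4.** *Suppose a rule of length $w+1$ has error $\beta$ on $G$. If its values have size at most $r$, it yields a $(w,2\beta)$-weak learner for $G$ with values of width at most $2r$. If its values are conflict-free and $\eta<\infty$, it yields a $(w,\eta\beta)$-weak learner for $G$ with admissible values. Neither construction depends on $G$.*

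*Proof.* Let $\mathcal A(S)=\{(x,y):\Pr[y\notin P_S(x)]<\theta\}$. By (4) and Markov's inequality, some $S$ has $Q(\mathcal A(S))\ge1-\beta/\theta$. In the first case, take $\theta=1/2$ and use $\sum_y\Pr[y\in P_S(x)]\le r$. In the second, take $\theta=1/\eta$ and use (V). ∎

## Appendix B. Finite Dimension Is Necessary: Proof of Lemma 1

**(a)** Let $\mathbf x$ and $\pi$ satisfy (1) with $n\ge2$. Reorder the coordinates so that the first summand is smallest. The other summands then average at least $\gamma$.

Put $\alpha=4\epsilon/\gamma\le1$ and draw $v\sim\pi$. Let $\mathcal D_v$ be the law of $(x_I,v_I)$, where $I=1$ with probability $1-\alpha$, and otherwise $I$ is uniform on $\{2,\dots,n\}$. Some hypothesis has zero error on $\mathcal D_v$.

Suppose a learner uses at most $(n-1)/(2\alpha)=\gamma(n-1)/(8\epsilon)$ examples. Each index $i\ge2$ is then absent from the sample with probability at least $1/2$, independently of $v$. Condition on the learner's randomness and on a sequence of indices that omits $i$. Then $\hat f(x_i)$ is a function of $v_{-i}$, so its expected loss on $v_i$ is at least the $i$-th summand of (1). Therefore
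$$\Lambda=\frac1{n-1}\sum_{i\ge2}\ell(\hat f(x_i),v_i)$$
has mean at least $\gamma/2$.

Since $\Lambda\le1$, we get $\Pr[\Lambda>\gamma/4]>\gamma/4\ge\delta$. On this event, $\mathrm{err}_{\mathcal D_v}(\hat f)\ge\alpha\Lambda>\epsilon$. So the learner fails for some $v$.

**(b)** Suppose $\mathcal H[\mathbf x]$ contains a product of $n$ conflicts. Every label in the product is forgiven by some output and $\eta=2$, so we may shrink the conflicts to pairs $\{y_i^0,y_i^1\}$.

Map a distribution on $[n]\times\{0,1\}$ to $\mathcal X\times\mathcal Y$ by $(i,b)\mapsto(x_i,y_i^b)$. Every binary classifier is matched or beaten by some hypothesis. Conversely, $\hat f(x_i)$ forgives at most one label of the $i$-th pair, so $\hat f$ gives a binary classifier with no larger error.

A learner for $\mathcal H$ thus learns $\{0,1\}^{[n]}$ agnostically. This requires $c(n+\ln(1/\delta))/\epsilon^2$ examples when $\epsilon,\delta\le c$ (Anthony and Bartlett, 1999, Theorem 5.2). ∎

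## Appendix C. Finite Dimension Is Sufficient: Proof of Lemma 2

Fix $\mathcal D$. A family $F$ of subsets of $\mathcal X\times\mathcal Y$ *$\gamma$-covers* $G$ if some $A\in F$ has $\mathcal D(G\setminus A)\le\gamma$. The constructions below use only examples and never need to know $G$ or $\mathcal D$.

For positive integers $a$ and $B\ge w$, the number of multisets of size $w$ from $aB$ indices is at most
$$\binom{aB+B}{B}\le(e(a+1))^B.\tag{5}$$
We also use the Chernoff bound that a binomial variable with mean $\nu$ is at most $\nu/2$ with probability at most $e^{-\nu/8}$.

The next lemma is the compression argument of Littlestone and Warmuth (1986).

**Lemma 5.** *Draw $m$ independent examples from $Q$. Suppose each of $M$ sets is determined by the examples at a fixed set of at most $m/2$ indices. With probability at least $1-Me^{-\gamma m/16}$, each of these sets that contains at most $\gamma m/4$ of the examples has $Q$-mass at most $\gamma$.*

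*Proof.* Condition on the examples that determine one of the sets. If its mass exceeds $\gamma$, the number of other examples in it is binomial with mean above $\gamma m/2$. Apply the Chernoff bound and a union bound. ∎

### C.1 Covers

Covers obtained by running a realizable learner on many samples appear in Hopkins et al. (2022) and Hanneke et al. (2025). The boosting step follows David et al. (2016).

**Lemma 6.** *Let $\mathcal A$ be a $(w,1/(4\eta))$-weak learner for $G$ with admissible values. Let $j\ge1$ and $B\ge w\ge1$ be integers. From $C_\eta j^22^jB$ examples, one can build a family $F$ of admissible sets with $\ln|F|\le C_\eta j^2B$ that $2^{-j}$-covers $G$ with probability at least $1-e^{-B}$.*

*Proof.* Let $T=2\eta(j+2)$ and $a=c_\eta j^22^j$. Choose the integer $c_\eta$ so large that, for all $j\ge1$,
$$a2^{-j}/16\ge T\ln(e(a+1))+1.\tag{6}$$
Draw $m=aB$ examples. For each $T$-tuple $(S_1,\dots,S_T)$ of size-$w$ multisets from the sample, put into $F$ the set of pairs missed by fewer than $T/\eta$ of the sets $\mathcal A(S_t)$. This set is admissible by (V). By (5), there are at most $(e(a+1))^{TB}$ tuples, and (6) gives the size bound.

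Give weight $1$ to each example that lies in $G$. In round $t$, choose $S_t$ so that $\mathcal A(S_t)$ misses at most a fraction $1/(4\eta)$ of the weight, and double the weight of each missed example. If no example lies in $G$, choose the $S_t$ arbitrarily.

The final total weight is at most $me^{T/(4\eta)}$. So the number of examples in $G$ that are missed at least $T/\eta$ times is at most
$$me^{T/(4\eta)}2^{-T/\eta}=m(\sqrt e/4)^{j+2}\le2^{-j}m/4.$$

Apply Lemma 5 with $\gamma=2^{-j}$ to the sets $G\setminus A$, one for each tuple. Each depends on at most $Tw\le m/2$ examples. By (6), the failure probability is at most $e^{-B}$. ∎

When $\eta=\infty$ we cannot vote, and we use a larger family.

**Lemma 7.** *Let $j,t\ge1$ be integers and let $w=GDS_{2^{-j-2}}+1<\infty$. From $24t2^jw$ examples, one can build a family $F$ of admissible sets with $\ln|F|\le(j+4)w+\ln(3t)$. For each fixed $h\in\mathcal H$, it $2^{-j}$-covers $G_h$ with probability at least $1-e^{-t}$.*

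*Proof.* Take the rule of Lemma 3(a) with length $w+1$ and error $2^{-j-2}$. Draw $3t$ blocks of $2^{j+3}w$ examples. For each size-$w$ multiset $S$ from a single block, put into $F$ a random set whose sections are independent draws of $P_S(x)$. The size bound follows from (5).

We may assume $\mathcal D(G_h)>2^{-j}$. A block then has at least $w$ examples in $G_h$ with probability at least $1/2$. Given this, the first $w$ of them are i.i.d. from $\mathcal D(\cdot\mid G_h)$. By (4) and Markov's inequality, their set misses at most mass $2^{-j}$ of $G_h$ with probability at least $3/4$. All blocks fail with probability at most $(5/8)^{3t}\le e^{-t}$. ∎

### C.2 Menus at the Realizable Rate

**Lemma 8.** *Let $r<\infty$ and $1\le d=GDS<\infty$. Let $j\ge1$ and $B\ge16d$ be integers. From $2^{j+12}B$ examples, one can build a set $\mu$ of width at most $re^{27j^2}$ such that, for each fixed $h\in\mathcal H$,*
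$$\Pr\big[\mathcal D(G_h\setminus\mu)>2^{-j}\big]\le(2j+3)e^{-B}.$$

*Proof.* Apply Lemma 3(b) with $n=16d$, and then Lemma 4. This gives a $(w,1/8)$-weak learner $\mathcal A$ for every $G_h$, with $w=16d-1$ and values of width at most $2r$.

**Step 1: a family of experts.** We use filtering, as in Schapire (1990). For $t=1,\dots,j+1$, draw a block of $2^{t+9}B$ examples. An *expert* is a union
$$\mathcal A(S_1)\cup\dots\cup\mathcal A(S_{j+1}),$$
where $S_t$ is a size-$w$ multiset from block $t$. Each expert has width at most $2r(j+1)$. By (5), the logarithm of the number of experts is at most
$$B\sum_{t=1}^{j+1}(t+8)\le\kappa B,\qquad\text{where }\kappa=20j^2.$$

Let $R_0=G_h$. We choose the $S_t$ in turn so that $R_t=R_{t-1}\setminus\mathcal A(S_t)$ has mass at most $2^{-t}$. Condition on the blocks before $t$, and suppose $\mathcal D(R_{t-1})\le2^{-(t-1)}$. If $\mathcal D(R_{t-1})\le2^{-t}$, any choice works.

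Otherwise, block $t$ has at least $256B$ examples in $R_{t-1}$, except with probability at most $e^{-B}$. Given which examples lie in $R_{t-1}$, the first $256B$ of them are i.i.d. from $\mathcal D(\cdot\mid R_{t-1})$. For some multiset $S_t$ from among them, $\mathcal A(S_t)$ misses at most one eighth of them.

Apply Lemma 5 with $\gamma=1/2$ to the complements of the sets $\mathcal A(S)$. It gives $\mathcal D(R_t)\le\mathcal D(R_{t-1})/2$, except with probability at most $(257e)^Be^{-8B}\le e^{-B}$.

Thus, except with probability at most $2(j+1)e^{-B}$, some expert $E^*$ satisfies
$$\mathcal D(G_h\setminus E^*)\le2^{-j-1}.$$
Condition on Step 1 and fix such an $E^*$.

**Step 2: merging the experts.** Draw $n=2^{j+5}B$ new examples $s_1,\dots,s_n$, and put $\theta=e^{-\kappa}B/n$. Every expert starts with weight $1$.

In round $t$, let $\mu^t$ be the set of pairs $(x,y)$ such that the experts containing $(x,y)$ hold at least a fraction $\theta$ of the total weight. Its width is at most $2r(j+1)/\theta$. If $s_t\notin\mu^t$, multiply by $e^\kappa$ the weight of every expert containing $s_t$. Otherwise change nothing.

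Each round multiplies the total weight by at most $1+e^\kappa\theta=1+B/n$. The final total is therefore at most $e^{(\kappa+1)B}$. Let $I_t=\mathbf 1[s_t\in E^*\setminus\mu^t]$. The final weight of $E^*$ is $\exp(\kappa\sum_tI_t)$, so
$$\sum_tI_t\le2B.$$

Let $p_t=\mathcal D(E^*\setminus\mu^t)$. Given the past, $e^{-I_t}$ has mean $1-(1-e^{-1})p_t\le e^{-p_t/2}$. Hence
$$\mathbb E\exp\Big(\sum_t(p_t/2-I_t)\Big)\le1.$$
By Markov's inequality, $\sum_tp_t\le2(\sum_tI_t+B)\le6B$, except with probability at most $e^{-B}$.

Let $\mu$ consist of the pairs that lie in at least half of the sets $\mu^t$. Then
$$\mathcal D(E^*\setminus\mu)\le\frac2n\sum_tp_t\le\frac{12B}{n}\le2^{-j-1}.$$
The width of $\mu$ is at most $4r(j+1)/\theta=4r(j+1)2^{j+5}e^{20j^2}\le re^{27j^2}$. The two steps together use at most $2^{j+12}B$ examples. ∎

### C.3 Chaining One-Sided Covers

Chaining (Dudley, 1978) normally requires successive approximations to be close to each other. The next lemma only requires each of them to contain most of $G$.

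**Lemma 9.** *Let $F_1,\dots,F_J$ be fixed nonempty finite families, let $F_0=\{\emptyset\}$, and let $\delta\in(0,1)$. Suppose*
$$b_j\ge\ln\frac{2^{j+1}|F_{j-1}||F_j|}{\delta},\qquad\Sigma=\sum_{j=1}^J\sqrt{2^{-j}b_j},\qquad n\ge400\cdot4^J\Sigma^2.$$
*From $n$ examples, one can select $\hat A\in\bigcup_{j\ge1}F_j$ with the following guarantee. If each $F_j$ $2^{-j}$-covers a fixed set $G$, then $\mathcal D(\hat A)\ge\mathcal D(G)-2^{1-J}$ with probability at least $1-\delta$.*

*Proof.* Put $\lambda_j=\sqrt{2^jb_j/n}$. Then
$$\frac{b_j}{\lambda_jn}=\lambda_j2^{-j},\qquad\sum_j\lambda_j2^{-j}=\frac{\Sigma}{\sqrt n}\le\frac{2^{-J}}{20},\qquad\sum_j\lambda_j\le\frac1{20}.\tag{7}$$

A *chain* is a sequence $A_0=\emptyset,A_1,\dots,A_k$ with $1\le k\le J$ and $A_j\in F_j$. Let $\xi_j=\mathbf 1_{A_j}-\mathbf 1_{A_{j-1}}$, and write $\hat{\mathbb E}$ for the sample mean. The *score* of the chain is
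$$\sum_{j=1}^k\Big(\hat{\mathbb E}[\xi_j-\lambda_j\xi_j^2]-\lambda_j2^{-j}\Big).$$
We return the last set of a chain with maximum score.

**Deviation bounds.** Let $|\xi|\le1$, $0<\lambda\le1/20$ and $\zeta=\xi-\lambda\xi^2$, so that $\zeta^2\le2\xi^2$. For $|u|\le1/2$ we have $e^{u-u^2}\le1+u$ and $e^{-u}\le1-u+u^2$. Therefore
$$\mathbb Ee^{\lambda\zeta}\le e^{\lambda\mathbb E\xi},\qquad\mathbb Ee^{-\lambda\zeta}\le e^{-\lambda\mathbb E\xi+3\lambda^2\mathbb E\xi^2}.$$
By independence and Markov's inequality, each of the following fails with probability at most $e^{-b}$:
$$\hat{\mathbb E}\zeta\le\mathbb E\xi+\frac b{\lambda n},\qquad\hat{\mathbb E}\zeta\ge\mathbb E\xi-3\lambda\mathbb E\xi^2-\frac b{\lambda n}.$$

Apply both, with $\lambda_j$ and $b_j$, to every pair in $F_{j-1}\times F_j$ and every $j$. The total failure probability is at most $\sum_j\delta2^{-j}\le\delta$. Outside this event, telescoping shows that every chain satisfies
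$$\mathcal D(A_k)-\sum_{j\le k}\lambda_j\big(3\,\mathcal D(A_j\triangle A_{j-1})+2\cdot2^{-j}\big)\ \le\ \text{score}\ \le\ \mathcal D(A_k).\tag{8}$$

**A chain with a high score.** Choose $A_j\in F_j$ with $\mathcal D(G\setminus A_j)\le2^{-j}$. Let $k\in[J]$ maximize $\mathcal D(A_k\setminus G)-2^{-k}$. Call the maximum $s$, and put $s_+=\max(s,0)$. Then
$$s\ge-2^{-J},\qquad\mathcal D(A_k)\ge\mathcal D(G)+s.$$

For every $0\le j\le J$, we have $\mathcal D(A_j\triangle G)\le s_++2\cdot2^{-j}$. Hence $\mathcal D(A_j\triangle A_{j-1})\le2s_++6\cdot2^{-j}$. By (7) and (8), the chain $A_0,\dots,A_k$ has score at least
$$\mathcal D(G)+s-6s_+\sum_j\lambda_j-20\sum_j\lambda_j2^{-j}\ \ge\ \mathcal D(G)+\Big(s-\tfrac3{10}s_+\Big)-2^{-J}\ \ge\ \mathcal D(G)-2^{1-J}.$$
The selected chain scores at least this much, and the upper bound in (8) finishes the proof. ∎

### C.4 Assembling the Learner

We may assume that the dimensions in the bound being proved are finite. Fix $h\in\mathcal H$ whose error is within $\epsilon/4$ of the infimum. Let $J$ be the least integer with $2^{-J}\le\epsilon/8$, so that $2^J<16/\epsilon$. Put $t_j=\lceil\ln(1/\delta)\rceil+4j$. Every step uses fresh examples.

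In each of the three cases, we build families $F_1,\dots,F_J$ of admissible sets such that $F_j$ fails to $2^{-j}$-cover $G_h$ with probability at most $(2j+6)e^{-t_j}$. These probabilities sum to less than $\delta/3$. Conditional on success, Lemma 9 with confidence parameter $\delta/3$ returns an admissible $\hat A$ with
$$\mathcal D(\hat A)\ge\mathcal D(G_h)-\epsilon/4.$$

We then turn $\hat A$ into a predictor using the assumption of Section 3.

- If the loss is compact, choose $\hat f(x)$ with $\sigma(\hat f(x))\supseteq\hat A_x$.
- Otherwise, enumerate $\mathcal Y$ and draw $\lceil(2/\epsilon)\ln(3/\delta)\rceil$ examples. Let $Y_0$ be the shortest initial segment containing their labels. With probability at least $1-\delta/3$, the sample hits the last tail of the enumeration whose mass exceeds $\epsilon/2$. The labels outside $Y_0$ then have mass at most $\epsilon/2$. The set $\hat A_x\cap Y_0$ is finite and conflict-free, so some output $\hat f(x)$ forgives all of it.

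In both cases, $\mathrm{err}_{\mathcal D}(\hat f)\le\mathrm{err}_{\mathcal D}(h)+3\epsilon/4$ with probability at least $1-\delta$, as required. It remains to build the families and count examples.

**Proof of (a).** Let $\Delta=\Delta(\epsilon/64)$, and obtain $F_j$ from Lemma 7 with $t=t_j$. Since $2^{-j-2}>\epsilon/64$, we have $w\le2^{j+2}\Delta$. The families cost at most $C\Delta4^J(J+\ln(1/\delta))$ examples.

In Lemma 9 we may take $b_j=C(j2^j\Delta+\ln(1/\delta))$. Then $\Sigma^2\le C(J^3\Delta+\ln(1/\delta))$, which gives the bound.

**Proof of (b).** Let $w=GDS_{1/(4\eta^2)}+1$ and $M=w+\ln(1/\delta)$. Lemmas 3(a) and 4 give a $(w,1/(4\eta))$-weak learner for $G_h$ with admissible values. Obtain $F_j$ from Lemma 6 with $B=w+t_j\le CjM$.

The families cost at most $C_\eta J^32^JM\le C_\eta M/\epsilon^2$ examples. We may take $b_j=C_\eta j^3M$. Since $\sum_jj^{3/2}2^{-j/2}$ converges, $\Sigma^2\le C_\eta M$, which gives the bound.

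**Proof of (c).** If $CN=0$, then $\bigcup_{g\in\mathcal H}\sigma(g(x))$ is conflict-free at every $x$. By compactness, one predictor is at least as good as every hypothesis, and no examples are needed.

Otherwise, put $d=GDS$, $N=CN$ and $M=N\ln(2r)+\ln(1/\delta)$. For each $j\le J$, do the following.

1. Apply Lemma 8 at level $j+1$ with $B=16d+t_j$. This gives a set $\mu$ of width at most $L=re^{27(j+1)^2}$. Except with probability at most $(2j+5)e^{-t_j}$, we have $\mathcal D(G_h\setminus\mu)\le2^{-j-1}$.

2. Condition on $\mu$, and apply Lemma 3(c) with $n=aN$, where $a=\lceil c_\eta\ln(eL)\rceil$. For large enough $c_\eta$, the error is
$$\frac\eta a\big(\ln(ea)+\eta\ln L\big)\le\frac1{4\eta^2}.$$
By Lemma 4, we get a $(w_j,1/(4\eta))$-weak learner for $G_h\cap\mu$ with admissible values, where $w_j\le C_\eta j^2N\ln(2r)$.

3. Apply Lemma 6 at level $j+1$ with $B=w_j+t_j\le C_\eta j^2M$. Except with probability at most $e^{-t_j}$, the resulting family $F_j$ $2^{-j-1}$-covers $G_h\cap\mu$. Together with step 1, this shows that it $2^{-j}$-covers $G_h$.

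Summed over $j$, step 1 uses at most
$$C2^J\big(d+J+\ln(1/\delta)\big)\le\frac{Cd}{\epsilon}+\frac{CM}{\epsilon^2}$$
examples. Step 3 uses at most $C_\eta J^42^JM\le C_\eta M/\epsilon^2$.

Finally, $\ln|F_j|\le C_\eta j^4M$, so we may take $b_j=C_\eta j^4M$. Then
$$\Sigma^2\le C_\eta M\Big(\sum_{j\ge1}j^22^{-j/2}\Big)^2\le C_\eta M.$$
Lemma 9 therefore uses at most $C_\eta M/\epsilon^2$ examples. The total is at most $Cd/\epsilon+C_\eta M/\epsilon^2$. ∎

## Appendix D. Two Classes with Equal Dimensions and Different Rates

*Proof of Proposition 3.* Let $\mathcal Y=\{1,2,3\}$, and let the outputs be its singletons and pairs, with $\sigma(z)=z$. The only conflict is $\mathcal Y$, so any set witnessing $GDS$ is a full cube $\mathcal Y^n$.

Let $\mathcal H_1$ be all singleton-valued functions on $2q$ inputs, and let $\mathcal H_2$ be all pair-valued functions on $q$ inputs. A sequence carries a full cube exactly when it uses each input at most once for $\mathcal H_1$, or at most twice for $\mathcal H_2$. So both classes have $GDS=CN=2q$.

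To learn $\mathcal H_1$, output at each input the pair that omits a least frequent label. This is worse than the best singleton only if the omitted label has conditional probability above $1/2$. If the input appears $k$ times, Hoeffding's inequality bounds the probability of this by $e^{-k/18}$.

With $m$ examples, an input of mass $p$ therefore contributes at most
$$p\,\mathbb Ee^{-k/18}\le pe^{-mp/19}\le7/m$$
to the expected positive part of the excess error. Markov's inequality gives $m(\epsilon,\delta)\le\lceil14q/(\epsilon\delta)\rceil$.

For $\mathcal H_2$, take a binary problem on $q$ inputs with labels $1$ and $2$, and replace each label by $3$ with probability $1/2$. The hypothesis $x\mapsto\{g(x),3\}$ has half the error of the binary classifier $g$. Any output other than $\{1,3\}$ and $\{2,3\}$ can be replaced by $\{1,3\}$ without increasing the error.

A learner for $\mathcal H_2$ with excess error $\epsilon$ thus gives a binary learner with excess error $2\epsilon$. By the binary lower bound quoted in Appendix B, it needs $\Omega(q/\epsilon^2)$ examples. ∎
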